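# A Short Proof of Consistency for the Kneip–Simar–Wilson DEA Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the consistency theorem for the computationally efficient bootstrap of Kneip, Simar and Wilson for data envelopment analysis (DEA) estimators. The setting and bandwidth conditions are theirs: efficiency is estimated at a fixed interior point, the frontier is strictly convex and twice continuously differentiable, and the density is continuous and positive up to the frontier. By duality, the estimator is the maximum of a random concave function whose finite-dimensional distributions can be written down directly. A single lemma then yields the limit law of both the estimator and its bootstrap version. The original theorem presupposes that this law is continuous. We show that this holds exactly when the Hessian of the frontier is non-singular. In the singular case the bootstrap distribution still converges weakly to the correct limit, but not uniformly.

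## 1 Introduction

Data envelopment analysis (DEA) estimates the efficiency of a firm by its distance to the boundary of the convex, free-disposal hull of a sample. The limit law of the estimator was found by Gijbels et al. (1999) for one input and one output, and was studied in higher dimensions by Jeong and Park (2006) and Kneip et al. (2008). Because this law depends on the unknown density and curvature at the frontier, inference usually rests on the bootstrap.

Kneip, Simar and Wilson (2009, 2011), hereafter KSW, proposed a particularly fast bootstrap. It smooths the estimated frontier, re-samples the observations, and gives a new, uniformly distributed efficiency to each re-sampled observation that is nearly efficient. Their Theorem 4.1 states that the procedure is consistent. (Our references to KSW follow the numbering of the 2009 version.)

To our knowledge, theirs is the only existing proof. It translates between two systems of efficiency coordinates, shows that the estimator and its bootstrap version can each be localized to a small window, and compares two Poisson mixtures of probabilities of convex-hull events. In doing so it draws on Theorems 1 and 2, Proposition 1, and the proof of Theorem 4 of Kneip et al. (2008).

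The proof given here uses none of those results. We work with the dual linear program, whose objective is a minimum of $n$ independent affine functions. Its joint survival probabilities have the form $(1-\pi_n)^n$, and concavity carries their convergence over to the maximum. The bootstrap then requires only a crude bound on the frontier estimate, applied at two scales, and Chebyshev's inequality for a binomial count. Existence and continuity of the limit law, which KSW import, are proved along the way. Even the rate of convergence of the DEA estimator is not needed as an input.

The ingredients have precedents. Eddy (1980) treated the support function of a random convex hull as a process of extremes. Calka et al. (2013) obtained Poisson–paraboloid limits for such support functions in the ball. Passing from pointwise limits to optima by convexity is a standard device (Pollard, 1991), and Knight (2001) combined Poisson limits with convexity for linear programming estimators in regression. The rescaling to a paraboloid appears in Jeong and Park (2006) and Park et al. (2010). Lemma 4.2 below uses the idea of Kneip et al. (1998) of surrounding a point with nearly efficient observations. Our contribution is to combine these ideas into a direct proof of the bootstrap theorem.

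Section 2 states the model, and Section 3 puts the estimator in dual form. Section 4 describes the bootstrap and proves its consistency. Section 5 treats singular Hessians, and Section 6 concludes.

## 2 The Production Model

Let $\Psi\subset\mathbb R^p_+\times\mathbb R^q_+$ be the set of feasible pairs of inputs $x$ and outputs $y$. Input efficiency is measured by
$$\theta(x,y)=\inf\{\theta\ge0\mid(\theta x,y)\in\Psi\}.$$
The target is $\theta_0=\theta(x_0,y_0)$ at a fixed point $(x_0,y_0)$. The six assumptions are those of KSW.

**Assumption 2.1.** *The set $\Psi$ is strictly convex and contains its boundary.*

**Assumption 2.2.** *If $(0,y)\in\Psi$, then $y=0$.*

**Assumption 2.3.** *If $(x,y)\in\Psi$, $\tilde x\ge x$ and $0\le\tilde y\le y$, then $(\tilde x,\tilde y)\in\Psi$.*

**Assumption 2.4.** *The sample $\mathcal X_n=\{(X_i,Y_i)\}_{i=1}^n$ consists of iid points of $\Psi$.*

**Assumption 2.5.** *These points have a density $f$ that is continuous on its support $\mathcal D\subseteq\Psi$ and is positive at $(\theta(x,y)x,y)$ whenever $(x,y)$ is interior to $\mathcal D$.*

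**Assumption 2.6.** *On $\mathcal D$, the function $\theta$ is of class $C^2$.*

Two conventions implicit in KSW are in force throughout. First, $(x_0,y_0)$ is interior to $\mathcal D$, so that Assumption 2.5 applies to it. Second, the support extends up to the frontier, meaning that $\mathcal D$ and $\Psi$ agree near $(\theta_0x_0,y_0)$. KSW use this when they compute the probability of a small box at the frontier as density times volume. From strict convexity we need only that $\Psi$ is convex and that its boundary contains no segment issuing from $(\theta_0x_0,y_0)$.

We write
$$d=p+q-1,\qquad \varepsilon=n^{-1/(d+2)},\qquad \kappa=f(\theta_0x_0,y_0)>0,$$
and $|\cdot|$ denotes Lebesgue measure.

## 3 A Dual Characterization of the Estimator

We use the coordinates of KSW. Let the columns of $V$ be an orthonormal basis of $x_0^\perp$, and put
$$z=(V'x,\ y-y_0)\in\mathbb R^d,\qquad u=x'x_0/\|x_0\|.$$
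This map is an isometry. The observations become $(Z_i,U_i)$, and the frontier becomes the convex function $g(z)=\inf\{u\mid(z,u)\in\Psi\}$, with $\inf\varnothing=\infty$. By Assumptions 2.1 and 2.2, $g_0:=g(0)=\|x_0\|\theta_0>0$.

Since $\theta(cx,y)=\theta(x,y)/c$, the function $\theta$ is $C^2$ near the frontier point $(z,u)=(0,g_0)$, and its $u$-derivative there is $-1/g_0$. Also $\Psi=\{\theta\le1\}$. By the implicit function theorem, $g$ is $C^2$ near $0$ and $\Psi$ is locally its epigraph. Put
$$a=\nabla g(0),\qquad H=\nabla^2g(0),\qquad Q(w)=\tfrac12w'Hw.$$
For every bounded box $A\subset\mathbb R^d$, continuity of $f$ gives
$$\Pr\big(Z_1\in rA,\ U_1-g(Z_1)\le t\big)=(\kappa+o(1))\,|A|\,r^dt\qquad\text{as } r,t\downarrow0.\tag{3.1}$$

Let $(z_j,u_j)$, $j=1,\dots,p+q$, be the unit vectors that raise one input or lower one output, expressed in the new coordinates. Each has $u_j\ge0$. The DEA frontier is
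$$\hat g(z)=\min\Big\{\sum_i\omega_iU_i+\sum_j\alpha_ju_j\ \Big|\ \sum_i\omega_iZ_i+\sum_j\alpha_jz_j=z,\ \sum_i\omega_i=1,\ \omega,\alpha\ge0\Big\},$$
with value $\infty$ if the program is infeasible. The efficiency estimator is $\hat\theta=\hat g(0)/\|x_0\|$. The function $\hat g$ is convex and almost surely positive, and $\hat g(Z_i)\le U_i$. Convexity and disposability of $\Psi$ give $\hat g\ge g$ on a fixed neighborhood of $0$.

By linear programming duality,
$$\hat g(z)=\sup_{b\in S}\Big[b'z+\min_{i\le n}(U_i-b'Z_i)\Big],\qquad S=\{b\mid b'z_j\le u_j\text{ for all }j\}.\tag{3.2}$$
Thus free disposability enters only through the convex set $S$ of admissible slopes. This set satisfies
$$0\in S,\qquad a\in\operatorname{int}S.\tag{3.3}$$
The first claim holds because $u_j\ge0$. For the second, convexity and disposability give $g_0+ta'z_j\le g(tz_j)\le g_0+tu_j$ for small $t>0$. Equality of the outer terms would put a segment in the boundary of $\Psi$, so $a'z_j<u_j$ for every $j$.

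## 4 The Bootstrap

### 4.1 The algorithm

Fix $h,\tau\in(0,1)$. The bootstrap is defined when $\hat g(0)<\infty$, an event whose probability tends to one by Lemma 4.2 below.

The algorithm evaluates $\hat g$ at the points $Z_i/h$, and extrapolates linearly wherever the program is infeasible. Let $\tilde g$ denote $\hat g$ with these values filled in. We use only that $\tilde g=\hat g$ wherever $\hat g$ is finite, that each $\tilde g(Z_i/h)$ is finite, and that
$$\tilde g(\lambda z)-\hat g(0)\ge\lambda\,[\hat g(z)-\hat g(0)]\qquad\text{if }\lambda\ge1\text{ and }\hat g(z)<\infty.\tag{4.1}$$
This inequality follows from convexity; see Appendix A. Define
$$\hat\delta_i=\hat g(Z_i)/U_i\in(0,1],\qquad U_i^\partial=\hat g(0)+h^2\,[\tilde g(Z_i/h)-\hat g(0)].$$
Taking $z=Z_i$ and $\lambda=1/h$ in (4.1) shows that
$$U_i^\partial\ge(1-h)\hat g(0)+h\hat g(Z_i)>0.\tag{4.2}$$

A bootstrap sample $\{(Z_i^*,U_i^*)\}_{i=1}^n$ consists of $n$ independent repetitions of the following steps (KSW, Algorithm #1).

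[1] Draw $J$ uniformly from $\{1,\dots,n\}$.

[2] If $\hat\delta_J<1-\tau$, put $\delta^*=\hat\delta_J$. Otherwise draw $\delta^*$ uniformly from $[1-\tau,1]$.

[3] Return $(Z^*,U^*)=(Z_J,\ U_J^\partial/\delta^*)$.

Let $\hat g^*$ and $\hat\theta^*=\hat g^*(0)/\|x_0\|$ be the DEA estimators computed from this sample. Write $\Pr^*$ for probability conditional on $\mathcal X_n$.

### 4.2 Two lemmas

We use three textbook facts.

- *Skorokhod's theorem.* Weakly convergent laws on a separable metric space can be realized by almost surely convergent random elements (Billingsley, 1999, Theorem 6.7).
- *The convexity lemma.* If finite concave functions on $\mathbb R^d$ converge on a dense set to a finite concave function, then they converge uniformly on compact sets (Rockafellar, 1970, Theorem 10.8).
- *Pólya's theorem.* Weak convergence to a continuous distribution function is uniform.

For a Poisson process $\Pi_1$ of unit intensity on $\mathbb R^d\times[0,\infty)$, define
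$$M=\sup_{s\in\mathbb R^d}\ \inf_{(w,e)\in\Pi_1}\big(\tfrac12\|w\|^2+e-s'w\big)\ \ge0.$$

**Lemma 4.1.** *The variable $M$ is finite and has a continuous distribution function.*

*Let $H$ be positive definite. For each $n$, let $(W_i,E_i)$, $i\le n$, be iid in $\mathbb R^d\times[0,\infty)$, with a law that may depend on $n$. Let $S_n\subset\mathbb R^d$ and $G_n:\mathbb R^d\to(-\infty,\infty]$ be non-random, with $G_n(W_1)$ finite almost surely. Suppose that, for every box $A$ with rational corners, every rational $t>0$, and every closed ball $B$ centered at $0$:*

*(L1) $n\Pr(W_1\in A,\ E_1\le t)\to\kappa|A|t$;*

*(L2) $\sup_B|G_n-Q|\to0$;*

*(L3) for large $n$, $B\subset S_n$ and $G_n(\lambda w)\ge\lambda G_n(w)$ for all $w\in B$, $\lambda\ge1$.*

*Then*
$$T_n:=\sup_{s\in S_n}\ \min_{i\le n}\big(G_n(W_i)+E_i-s'W_i\big)\ \xrightarrow{\ \mathcal L\ }\ (\kappa^{-2}\det H)^{1/(d+2)}M.\tag{4.3}$$
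*The same holds when $n$ runs through a subsequence.*

**Proof:** Let $\varphi_n(s)$ be the minimum in (4.3). For a Poisson process $\Pi$ of intensity $\kappa$ on $\mathbb R^d\times[0,\infty)$, put
$$\varphi(s)=\inf_{(w,e)\in\Pi}\big(Q(w)+e-s'w\big),\qquad C(s,t)=\{(w,e)\mid 0\le e\le t+s'w-Q(w)\}.$$
Each cap $C(s,t)$ is bounded, so the infimum is attained and $\varphi$ is finite and concave. Since $\Pi$ has a point with $w$ in each open orthant, $\varphi(s)\to-\infty$ as $\|s\|\to\infty$. Hence $T=\max\varphi$ exists. With $c=(\kappa^{-2}\det H)^{1/(d+2)}$, the substitution $w=\sqrt c\,H^{-1/2}\bar w$, $e=c\bar e$ turns $\Pi$ into a process of unit intensity and shows that $T$ has the law of $cM$.

*Finite-dimensional distributions.* Define $C_n(s,t)$ like $C(s,t)$, with $G_n$ in place of $Q$. Given $(s,t)$, choose $R$ such that $Q(w)>|t|+s'w$ on the sphere $\|w\|=R$. For large $n$, $G_n$ satisfies this inequality on the sphere by (L2), and then outside it by (L3). So $C_n(s,t)\subset\{\|w\|<R\}$. By (L2), for every $\eta>0$ and all large $n$,
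$$C(s,t-\eta)\subset C_n(s,t)\subset C(s,t+\eta).$$
Approximating from inside and outside by finite unions of boxes, (L1) gives $n\Pr((W_1,E_1)\in D)\to\kappa|D|$ for every bounded Borel set $D\subset\mathbb R^d\times[0,\infty)$ with null boundary. Finite unions of caps $C(s_k,t_k)$ are such sets, and their volume is continuous in the $t_k$. Therefore, for any $(s_1,t_1),\dots,(s_m,t_m)$,
$$
\begin{aligned}
\Pr\big(\varphi_n(s_k)>t_k\ \forall k\big)&=\Big[1-\Pr\Big((W_1,E_1)\in\bigcup_kC_n(s_k,t_k)\Big)\Big]^n\\
&\to\exp\Big(-\kappa\Big|\bigcup_kC(s_k,t_k)\Big|\Big)=\Pr\big(\varphi(s_k)>t_k\ \forall k\big).
\end{aligned}
$$

*Maxima.* The functions $\varphi_n$ and $\varphi$ are determined by their values at rational points, and these countably many values converge jointly in law. By Skorokhod's theorem and the convexity lemma, we may assume that almost surely $\varphi_n\to\varphi$ uniformly on compact sets. Fix such a realization, and take a ball $B$ centered at $0$ with $\varphi<\varphi(0)$ on its boundary. For large $n$ we have $B\subset S_n$ and $\varphi_n<\varphi_n(0)$ on the boundary of $B$. By concavity, both inequalities persist outside $B$. Thus $T_n=\max_B\varphi_n\to\max_B\varphi=T$.

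*Continuity.* Delete from $\Pi$ all points with $e<\eta$, and call the resulting maximum $T^\eta$. The remaining process is distributed as $\Pi$ shifted upward by $\eta$, so $T^\eta$ has the law of $T+\eta$.

For $s$ within distance 1 of a maximizer $s_0$ of $\varphi$, any point attaining $\varphi(s)$ satisfies $Q(w)+e\le T+(\|s_0\|+1)\|w\|$. There are finitely many such points, and almost surely each has $e>0$. For small $\eta$ the deletion therefore leaves $\varphi$ unchanged near $s_0$, and then $T^\eta=T$ by concavity. It follows that
$$\Pr(T=t)=\lim_{\eta\downarrow0}\Pr(T^\eta=t)=\lim_{\eta\downarrow0}\Pr(T=t-\eta)=0,$$
since a distribution has at most countably many atoms. ∎

**Lemma 4.2.** *If $r\to0$ and $r/\varepsilon\to\infty$, then for each fixed $R$,*
$$\sup_{\|z\|\le Rr}|\hat g(z)-g(z)|=o_p(r^2).$$

**Proof:** Fix $\eta\in(0,1)$ and tile $\mathbb R^d$ by the cubes $\eta r(k+[0,1)^d)$, $k\in\mathbb Z^d$. Call $Z_i$ *low* if $U_i-g(Z_i)\le\eta r^2$. For fixed $k$, (3.1) shows that the cube contains no low point with probability
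$$\big[1-(\kappa+o(1))\eta^{d+1}r^{d+2}\big]^n,$$
which tends to zero because $nr^{d+2}\to\infty$. A fixed finite set of indices $k$ accounts for all cubes meeting the ball of radius $(R+2\sqrt d)r$. With probability tending to one, each of these cubes contains a low point.

On that event, let $\|z\|\le Rr$. Each of the $2^d$ closed orthants with vertex $z$ contains a low point within distance $2\sqrt d\,\eta r$ of $z$. No hyperplane strictly separates $z$ from points in all these orthants, so $z$ is a convex combination $\sum\omega_iZ_i$ of them. In the Taylor expansion of $g$ about $z$ the linear terms cancel, and hence
$$g(z)\le\hat g(z)\le\sum\omega_iU_i\le\eta r^2+\sum\omega_ig(Z_i)\le g(z)+(\eta+K\eta^2)r^2.$$
Here $K$ depends only on $d$ and a bound for $\nabla^2g$ near $0$. Since $\eta$ is arbitrary, the lemma follows. ∎

### 4.3 Consistency

Put
$$\Delta_n=n^{\frac2{p+q+1}}\Big(\frac{\hat\theta}{\theta_0}-1\Big),\qquad\Delta_n^*=n^{\frac2{p+q+1}}\Big(\frac{\hat\theta^*}{\hat\theta}-1\Big).$$
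KSW state their theorem in terms of a continuous limit distribution of $\Delta_n$, introduced in their (4.14). The theorem below and Proposition 5.1 show that such a limit exists if and only if $\det H>0$. Writing this condition explicitly therefore excludes no case of their theorem.

**Theorem 4.1.** *In the setting of Section 2, suppose that $\det H>0$ and that*
$$h\to0,\qquad n^{-\frac1{p+q+1}}/h\to0,\qquad\tau\to0,\qquad n^{-\frac2{p+q+1}}/\tau\to0.$$
*Let $F$ be the distribution function of $g_0^{-1}(\kappa^{-2}\det H)^{1/(d+2)}M$. Then $F$ is continuous, $\Pr(\Delta_n\le\gamma)\to F(\gamma)$ for every $\gamma$, and*
$$\sup_{\gamma\in\mathbb R}\big|F(\gamma)-\Pr(\Delta_n^*\le\gamma\mid\mathcal X_n)\big|\xrightarrow{\ p\ }0.\tag{4.4}$$

**Proof:** We apply Lemma 4.1 first to the original sample and then to the bootstrap sample.

*Step 1: the original sample.* Put
$$W_i=\frac{Z_i}\varepsilon,\quad E_i=\frac{U_i-g(Z_i)}{\varepsilon^2},\quad G_n(w)=\frac{g(\varepsilon w)-g_0-\varepsilon a'w}{\varepsilon^2},\quad S_n=\frac{S-a}\varepsilon.$$
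Substituting $z=0$ and $b=a+\varepsilon s$ in (3.2) gives $T_n=(\hat g(0)-g_0)/\varepsilon^2=g_0\Delta_n$. Condition (L1) follows from (3.1) and $n\varepsilon^{d+2}=1$. Condition (L2) is Taylor's theorem. Condition (L3) follows from (3.3), convexity of $G_n$, and $G_n(0)=0$. Lemma 4.1 now gives the first two assertions.

*Step 2: the bootstrap frontier.* Let $r=\varepsilon/h$, so that $r\to0$ and $r/\varepsilon\to\infty$. For each bootstrap observation put
$$W^*=\frac{Z^*}\varepsilon,\qquad E^*=\frac{U^*-U_J^\partial}{\varepsilon^2},$$
noting that $E^*\ge0$ by (4.2). Also put
$$G_n^*(w)=\frac{\tilde g(rw)-\hat g(0)-ra'w}{r^2},\qquad S_n^*=\frac{S-ha}\varepsilon.$$
The definition of $U_i^\partial$ now reads
$$U_i^\partial=\hat g(0)+ha'Z_i+\varepsilon^2G_n^*(Z_i/\varepsilon).\tag{4.5}$$
Apply (3.2) to the bootstrap sample, with $z=0$ and $b=ha+\varepsilon s$. This shows that the statistic (4.3) formed from the starred quantities is
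$$T_n^*=(\hat g^*(0)-\hat g(0))/\varepsilon^2=\hat g(0)\Delta_n^*.$$

For each ball $B$ centered at $0$, Lemma 4.2 and Taylor's theorem give $\sup_B|G_n^*-Q|\xrightarrow{p}0$. Lemma 4.2 also shows that, with probability tending to one, $\hat g$ is finite on $rB$. On that event (4.1) gives the inequality in (L3). Finally, $hS\subset S$ by (3.3) and convexity, so $S_n^*\supset(S-a)/r$, and this set contains $B$ for large $n$. Thus (L2) and (L3) hold in probability.

*Step 3: the bootstrap intensity.* Fix $A$ and $t$ as in (L1). All $o_p$ terms in this step are uniform over the indices $i$ with $Z_i\in\varepsilon A$. Let $N$ be the number of these indices for which $\hat\delta_i\ge1-\tau$. That inequality is equivalent to
$$U_i-g(Z_i)\le\frac{\hat g(Z_i)-g(Z_i)+\tau g(Z_i)}{1-\tau}.$$
By Lemma 4.2, now applied at the scale $\sqrt\tau$, the right side is $(g_0+o_p(1))\tau$. Hence for each $\eta\in(0,1)$, with probability tending to one, $N$ lies between the two binomial counts
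$$N_\pm=\#\{i\mid Z_i\in\varepsilon A,\ U_i-g(Z_i)\le(1\pm\eta)g_0\tau\}.$$
By (3.1), their means are asymptotic to $(1\pm\eta)\kappa|A|g_0\tau/\varepsilon^2$, which tends to infinity. Chebyshev's inequality, followed by $\eta\downarrow0$, yields
$$N=(1+o_p(1))\,\kappa|A|g_0\,\tau/\varepsilon^2.\tag{4.6}$$

By (4.5) and Step 2, $U_i^\partial=g_0+o_p(1)$. When $J=i$, the event $E^*\le t$ is the event
$$1-\delta^*\le\frac{t\varepsilon^2}{U_i^\partial+t\varepsilon^2}=(1+o_p(1))\frac{t\varepsilon^2}{g_0}.$$
With probability tending to one, all these bounds are smaller than $\tau$. Only the $N$ indices counted above can then contribute, and for each of them $1-\delta^*$ is uniform on $[0,\tau]$. Each index is drawn with probability $1/n$, so (4.6) gives
$$n\,{\Pr}^*(W^*\in A,\ E^*\le t)=(1+o_p(1))\,N\,\frac{t\varepsilon^2}{g_0\tau}\xrightarrow{\ p\ }\kappa|A|t.$$
Thus (L1) holds in probability.

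*Step 4: conclusion.* Balls of integer radius suffice in Lemma 4.1, so its hypotheses amount to countably many conditions. Every subsequence therefore has a further subsequence along which, almost surely, the starred quantities satisfy (L1)–(L3) and $\hat g(0)\to g_0$. Along it, Lemma 4.1 applies to the conditional laws and shows that the conditional law of $\Delta_n^*=T_n^*/\hat g(0)$ converges weakly to $F$, almost surely. By Pólya's theorem the distribution functions converge uniformly. Since the initial subsequence was arbitrary, (4.4) follows. ∎

The four bandwidth conditions have a common meaning in this proof. They say that each of the scales $\varepsilon/h$ and $\sqrt\tau$ tends to zero more slowly than $\varepsilon$, which is the hypothesis of Lemma 4.2.

## 5 Frontiers with a Singular Hessian

Strict convexity does not imply $\det H>0$. For example, take $p=q=1$,
$$\mathcal D=\Psi=\{(x,y)\mid y\ge0,\ x\ge(y-1)^4+5y\},$$
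$f\propto e^{-x}$ on $\Psi$, and $(x_0,y_0)=(6,1)$. The frontier is smooth, increasing and strictly convex, yet $H=0$. Continuity of the limit law is thus a real premise of the theorem of KSW, and the next result shows that it cannot be dropped.

**Proposition 5.1.** *Keep the hypotheses of Theorem 4.1, but let $\det H=0$. Then $\Delta_n\xrightarrow{p}0$, and $\Pr^*(|\Delta_n^*|>\gamma)\xrightarrow{p}0$ for every $\gamma>0$. However, if $F$ is the distribution function of the point mass at $0$, then almost surely on the event $\hat g(0)<\infty$,*
$$\sup_{\gamma>0}|F(\gamma)-{\Pr}^*(\Delta_n^*\le\gamma)|=1.$$

**Proof:** The verification of (L1)–(L3) in Steps 1–3 did not use $\det H>0$. Adding $\eta\|w\|^2/2$ to $G_n$ preserves (L3), gives (L2) with $H+\eta I$ in place of $H$, and can only increase $T_n$. By Lemma 4.1, for $\gamma>0$,
$$\limsup_n\Pr(T_n>\gamma)\le\Pr\big([\kappa^{-2}\det(H+\eta I)]^{1/(d+2)}M>\gamma\big).$$
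The right side tends to zero as $\eta\downarrow0$. Since $T_n\ge0$, we obtain $\Delta_n\xrightarrow{p}0$. The same argument along the subsequences of Step 4 gives $\Pr^*(\Delta_n^*>\gamma)\xrightarrow{p}0$.

It remains to show that $\Delta_n^*>0$ almost surely. Let $b\in S$ solve the dual program (3.2) at $z=0$. Then $\hat g(z)\ge\hat g(0)+b'z$ for all $z$, and (4.2) gives $U_i^\partial\ge\hat g(0)+hb'Z_i$. Almost surely every $\delta^*$ is less than 1, so
$$\min_i(U_i^*-hb'Z_i^*)>\hat g(0).$$
Since $hb\in S$, (3.2) implies $\hat g^*(0)>\hat g(0)$. Consequently, for fixed $n$, $\Pr^*(\Delta_n^*\le\gamma)\to0$ as $\gamma\downarrow0$, whereas $F(\gamma)=1$ for all $\gamma>0$. ∎

## 6 Summary and Conclusions

After rescaling, the DEA estimator and its bootstrap version are the same functional (4.3) of an iid sample lying above an approximate paraboloid. The limit of this functional depends only on the curvature of the paraboloid and the local intensity of the sample. Smoothing with $h$ reproduces the curvature (Step 2), and the uniform draws over a layer of width $\tau$ reproduce the intensity (Step 3). This proves the theorem of KSW for their whole range of bandwidths and in every dimension. It also identifies their premise of a continuous limit law with non-singularity of the Hessian.

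## Appendix A: The Extrapolation Inequality

Suppose that $\hat g(0)<\infty$ and $\hat g(Z_i/h)=\infty$. For $t\ge0$, the convex function $\psi(t)=\hat g(tZ_i)-\hat g(0)$ is finite exactly on an interval $[0,t_2]$, where $1\le t_2<1/h$. KSW (Section 4.3 and Appendix A) choose $t_1\in[0,t_2)$ and set
$$\tilde g(Z_i/h)=\hat g(0)+\ell(1/h),$$
where $\ell$ is the affine function that agrees with $\psi$ at $t_1$ and $t_2$. The choice of $t_1$ is immaterial here.

In their notation $t_2=1/h_i$, with $h_i$ defined as the smallest bandwidth for which the program is feasible. We follow this definition. Their computing formula (4.10) differs from it by dilating $Y_i$ rather than $Y_i-y_0$; neither that formula nor the extrapolation enters their proof.

To check (4.1), first suppose that $\lambda z$ is not an extrapolated point. Then $\tilde g(\lambda z)=\hat g(\lambda z)$, and (4.1) is convexity of $\hat g$. Otherwise $\lambda z=Z_i/h$ for some $i$ as above, so $z=tZ_i$ with $t=1/(\lambda h)\le t_2$. Convexity and $\psi(0)=0$ imply that the slope of $\ell$ is at least $\psi(t_2)/t_2$, and that $\psi(t_2)/t_2\ge\psi(t)/t$. Hence
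$$\ell(1/h)\ge\frac{\psi(t_2)}{ht_2}\ge\frac{\psi(t)}{ht}=\lambda\psi(t),$$
which is (4.1).
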